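\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsthm}
\usepackage{mathtools}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\JK}{\widehat\Lambda_K^{\mathrm{JK}}}
\newcommand{\PJ}{\widehat\Lambda_K^{\mathrm{pair}}}

\title[A Short Proof for the Jackknifed Covariance of Treatment Effects]{A Short Proof of the Bias Bound for the\\Jackknifed Covariance of Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Proxy metrics are often built from the covariance of treatment effects across past experiments. Bibaut, Chou, Ejdemyr, and Kallus proposed a Jackknife estimator of this matrix and argued, through a central limit theorem, that its bias is $O(M/N)$, where $M$ bounds the within-cell covariances and $N$ counts the units in all experiments. We replace their argument by a three-sentence proof of an exact identity, which uses only linearity of expectation. The identity also shows that the bound, as printed, needs a condition on the mean outcomes. We find the necessary and sufficient condition both for independent treatment assignment and for exactly balanced arms. With balanced arms, leaving out a treated--control pair at a time gives bias at most $4M/N$ under the printed hypothesis alone. Finally, we derive consistency from second moments.
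\end{abstract}

\maketitle

\section{Introduction}

An experimenter who cannot wait for a long-term outcome has to judge an intervention by its short-term effects \cite{prentice,athey}. Past experiments can indicate which of these effects to trust, through the covariance matrix $\Lambda_K$ of the true average treatment effects (ATEs) across $K$ experiments. When each experiment is weak, however, the covariance of the estimated ATEs largely reflects sampling noise, and collecting more experiments does not remove the distortion.

Bibaut et al.\ \cite{bcek} address this with an estimator $\JK$ modeled on Jackknife Instrumental Variables Estimation (JIVE) \cite{aik}. Their main result, Proposition 2 of \cite{bcek}, concerns its bias.\footnote{Their other numbered result interprets a regression parameter in a nonparametric model. It plays no part in estimating $\Lambda_K$, and we do not revisit it.} With $\Omega_{t,a}$ the covariance of the outcomes in arm $a$ of experiment $t$, and $N$ the total number of units, it states that in any matrix norm
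\begin{equation}\label{eq:claim}
  \max_{t,a}\|\Omega_{t,a}\|\le M
  \quad\Longrightarrow\quad
  E\JK=\Lambda_K+O(M/N).
\end{equation}
Their proof adds convergence of the average noise covariance and a Lyapunov condition. It then applies a central limit theorem and passes from convergence in law to convergence of second moments.

Our first aim is to remove all of these steps. The estimator is a quadratic form in the observations, and each of its $N$ diagonal coefficients equals $-1/N^2$. Uncorrelated noise affects the mean of a quadratic form only through its diagonal. This gives the exact bias at every sample size.

Our second aim is to settle when \eqref{eq:claim} holds, because its hypothesis alone is not sufficient. The exact bias has a term involving the mean outcomes, which $M$ does not control. Under independent assignment this term also carries a factor $1/N$, and \eqref{eq:claim} holds under a condition that the original proof uses tacitly. Under exactly balanced arms the term need not vanish as $K$ grows, and it can reverse the sign of a proxy weight. For both designs we prove \eqref{eq:claim} in every case where it is true. For balanced arms we also obtain it with no condition on the means, by leaving out pairs of units.

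The tools are classical, and our contribution is their application to \eqref{eq:claim}. The mean of a quadratic form is a standard calculation for variance components \cite{searle}. Multiplying distinct observations to avoid noise is the idea behind JIVE, and is used for treatment effects in \cite{bcek,hoshino}. The closest results are those of Kline, Saggio, and S{\o}lvsten \cite{kss}, who construct exactly unbiased leave-out estimators of variance components, and of de Chaisemartin and Deeb \cite{cd}, who correct covariances of site-level effects in multi-site trials. We compare the arguments in Section~\ref{sec:independent}. The failure under balanced arms is akin to the known bias of JIVE with many covariates \cite{kolesar,boot}.

The remaining sections proceed as follows:
\begin{itemize}
  \item Section~\ref{sec:setup} describes the two designs and the estimands.
  \item Section~\ref{sec:bias} proves the identity and reads off the bias under each design.
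  \item Section~\ref{sec:consistency} treats consistency and proxy weights. The proof of the bias bound does not depend on it.
\end{itemize}

\section{Statistical Setup and Notation}\label{sec:setup}

\subsection{Data}

We keep the notation of \cite{bcek}. There are $K$ experiments with $n\ge2$ units each, so $N=Kn$. Unit $i$ has an experiment label $T_i$, an arm $A_i\in\{0,1\}$, and a column vector of outcomes $D_i=[Y_i,S_i]\in\mathbb R^G$. Here $Y_i$ is the primary metric and $S_i$ collects the secondary metrics. We condition on the labels throughout. The resulting bias formulas do not depend on the labels, so they also hold unconditionally.

\begin{assumption}[Sampling]\label{asm:sampling}
Given all the assignments, the $D_i$ are pairwise independent, and the law of $D_i$ depends only on its cell $(T_i,A_i)$. In cell $(t,a)$, this law has mean $\mu_{t,a}$ and finite covariance matrix $\Omega_{t,a}$.
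\end{assumption}

This is the sampling model of \cite{bcek}, and we maintain it throughout. The randomization in that paper can be read in two ways, so we cover both:
\begin{itemize}
  \item \emph{Independent assignment.} The $A_i$ are independent fair coin flips. This is the reading under which the leave-one-out second moments are unbiased, as asserted in \cite[Section 4.2]{bcek}.
  \item \emph{Balanced arms.} Every cell has exactly $n/2$ units, as in \cite[Section 4.1]{bcek}.
\end{itemize}

\subsection{Treatment-effect Covariance Matrix}

The true ATE in experiment $t$ is $\tau(t)=\mu_{t,1}-\mu_{t,0}$. Writing $\bar\tau=K^{-1}\sum_t\tau(t)$, the estimand is
\[
  \Lambda_K=\frac1K\sum_{t=1}^K\tau(t)\tau(t)^\top-\bar\tau\bar\tau^\top .
\]
Two other matrices will appear in the bias. With $b(t)=\mu_{t,1}+\mu_{t,0}$, let
\[
  \bar\Omega_K=\frac1K\sum_{t=1}^K\frac{\Omega_{t,0}+\Omega_{t,1}}2,
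  \qquad
  B_K=\frac1K\sum_{t=1}^K b(t)b(t)^\top .
\]
The first measures the noise in the outcomes, and the second measures their level. By the triangle inequality, the hypothesis of \eqref{eq:claim} gives $\|\bar\Omega_K\|\le M$.

\subsection{Statistical Parameters}

Proxy weights are functions of a symmetric matrix $\Lambda$, partitioned according to $[Y,S]$. The ordinary least squares weights are $\theta_1(\Lambda)=\Lambda_{SS}^{-1}\Lambda_{SY}$. For a positive definite $\Psi$, the total least squares weights are $\theta_{2,\Psi}(\Lambda)=-\gamma_S/\gamma_Y$, where $\gamma\ne0$ solves $\Lambda\gamma=\kappa\Psi\gamma$ with $\kappa$ as small as possible. We allow $\kappa<0$, since an estimate of $\Lambda_K$ may be indefinite.

\section{Bias of the Jackknifed Covariance Matrix}\label{sec:bias}

\subsection{An Exact Identity}

Consider $L=Km$ vectors $X_1,\dots,X_L$, which we call scores, with $m\ge2$ of them in each experiment. Let $t_i$ be the experiment of score $i$, and write $i\sim j$ when $t_i=t_j$ and $i\ne j$. Summing over ordered pairs, define
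\begin{equation}\label{eq:J}
  J(X)=\frac1{L(m-1)}\sum_{i\sim j}X_iX_j^\top-\frac1{L^2}\sum_{i,j}X_iX_j^\top .
\end{equation}
The first term averages the product of each score with the mean of the other scores in its experiment. The second is the outer square of the grand mean. The estimator of \cite{bcek} is the case $m=n$, $L=N$ with signed outcomes as scores:
\[
  \JK=J(\widetilde D),\qquad \widetilde D_i=2s_iD_i,\qquad s_i=2A_i-1 .
\]

\begin{proposition}\label{prop:identity}
If the scores are square integrable and pairwise uncorrelated, then
\begin{equation}\label{eq:identity}
  E J(X)=J(EX)-\frac1{L^2}\sum_{i=1}^L\Cov(X_i).
\end{equation}
If $EX_i=\tau(t_i)$ for every $i$, then $J(EX)=\Lambda_K$.
\end{proposition}

\begin{proof}
We have $E[X_iX_j^\top]=EX_i\,(EX_j)^\top+\mathbf 1\{i=j\}\Cov(X_i)$. Terms with $i=j$ occur only in the second sum of \eqref{eq:J}, which gives \eqref{eq:identity}. When $EX_i=\tau(t_i)$, the two terms of $J(EX)$ are $K^{-1}\sum_t\tau(t)\tau(t)^\top$ and $\bar\tau\bar\tau^\top$, because all experiments have equally many scores.
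\end{proof}

Thus unbiased, uncorrelated scores whose covariances have norm at most $M$ give a bias of norm at most $M/L$. To apply this, we need only the first two moments of the scores. The definitions give, for a unit in experiment $t$,
\begin{equation}\label{eq:moments}
  E[\widetilde D_i\mid A_i]=\tau(t)+s_ib(t),
  \quad
  \Cov(\widetilde D_i\mid A_i)=4\Omega_{t,A_i}.
\end{equation}

\subsection{The Bound under Independent Assignment}\label{sec:independent}

\begin{proposition}\label{prop:main}
Under independent assignment,
\begin{equation}\label{eq:main}
  E\JK=\Lambda_K-\frac{4\bar\Omega_K+B_K}{N}.
\end{equation}
If $\max_{t,a}\|\Omega_{t,a}\|\le M$, the bias therefore has norm at most $(4M+\|B_K\|)/N$. It is $O(M/N)$ if and only if $\|B_K\|=O(M)$.
\end{proposition}

\begin{proof}
The $\widetilde D_i$ are pairwise independent. Since $s_i$ is a fair sign, \eqref{eq:moments} shows that in experiment $t$ they have mean $\tau(t)$ and covariance $2(\Omega_{t,0}+\Omega_{t,1})+b(t)b(t)^\top$. Proposition~\ref{prop:identity} gives \eqref{eq:main}, and the triangle inequality gives the rest.
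\end{proof}

This completes the proof of the bias bound. In particular, bounded cell means and covariances give bias $O(1/N)$, with no restriction on how $K$ and $n$ grow.

\paragraph{The condition on the means.}
The condition $\|B_K\|=O(M)$ does not follow from the hypothesis of \eqref{eq:claim}. Adding a constant vector $c$ to all outcomes leaves $\Lambda_K$ and every $\Omega_{t,a}$ unchanged, but adds $2c$ to $b(t)$. The bias can thus be arbitrarily large at fixed $M$ and $N$. Nor is \eqref{eq:claim} true as a purely asymptotic statement. If $b(t)=\sqrt t\,u$ for a fixed $u\ne0$, the bias tends to $-uu^\top/(2n)$ as $K\to\infty$ with $n$ and $M$ fixed.

The original proof relies on the same condition. Its last step bounds the limiting covariance of $N^{-1/2}\sum_i(\widetilde D_i-E\widetilde D_i)$ in terms of $M$, and the covariance of that vector is exactly $4\bar\Omega_K+B_K$. If one takes $M$ to bound $\|\Cov(\widetilde D_i)\|$ instead of $\|\Omega_{t,a}\|$, then Proposition~\ref{prop:identity} gives the conclusion of \eqref{eq:claim} with constant one and no further condition.

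\paragraph{Comparison with earlier arguments.}
We share with \cite{bcek} the observation that products of distinct scores are unbiased. We dispense with the limiting noise covariance, the Lyapunov condition, the central limit theorem, and the convergence of moments.

One could also reach \eqref{eq:main} from the variance components literature. Starting from \cite{kss}, one would take the unbiasedness of the general leave-out estimator (Lemma 1), reduce that estimator to its form for group means (equation (5)), compute the mean of its difference from $J$, and polarize. Following \cite{cd}, one would rewrite $J$ as a naive covariance minus estimated sampling covariances, find the bias of the former, and show that the latter are unbiased. Both routes introduce within-experiment variance estimates and then account for them. In the form \eqref{eq:J} these never arise.

\subsection{The Bound under Balanced Arms}\label{sec:balanced}

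With balanced arms there is a second natural choice of scores. In each experiment, match the treated units to the controls without looking at outcomes. Take as scores the $m=n/2$ differences $D_i-D_j$ between a treated unit $i$ and its control $j$, and let $\PJ$ be $J$ applied to them. This is the same Jackknife with one pair left out at a time, a familiar device for two-sample statistics \cite{steland}.

\begin{proposition}\label{prop:balanced}
Under balanced arms,
\begin{align}
  E\JK&=\Lambda_K-\frac{4\bar\Omega_K}{N}-\frac{B_K}{n-1},\label{eq:unit}\\
  E\PJ&=\Lambda_K-\frac{4\bar\Omega_K}{N}\qquad(n\ge4).\label{eq:pair}
\end{align}
If $\max_{t,a}\|\Omega_{t,a}\|\le M$, the bias of $\PJ$ therefore has norm at most $4M/N$. The bias of $\JK$ is $O(M/N)$ if and only if $\|B_K\|=O(M/K)$.
\end{proposition}

\begin{proof}
Condition on the assignments and the matching. The pair differences are uncorrelated, with mean $\tau(t)$ and covariance $\Omega_{t,0}+\Omega_{t,1}$ in experiment $t$. Proposition~\ref{prop:identity} with $L=N/2$ gives \eqref{eq:pair}.

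The $\widetilde D_i$ are also uncorrelated, with moments \eqref{eq:moments}, so the last term of \eqref{eq:identity} is again $-4\bar\Omega_K/N$. Within an experiment, $\sum_is_i=0$ and hence $\sum_{i\ne j}s_is_j=-n$. It follows that $(\tau(t)+s_ib(t))(\tau(t)+s_jb(t))^\top$ averages over $i\ne j$ to
\[
  \tau(t)\tau(t)^\top-\frac{b(t)b(t)^\top}{n-1},
\]
and that the grand mean of the $E\widetilde D_i$ is $\bar\tau$. So $J(E\widetilde D)=\Lambda_K-B_K/(n-1)$, proving \eqref{eq:unit}. The remaining claims follow from $\|\bar\Omega_K\|\le M$ and $K\le N/(n-1)\le2K$.
\end{proof}

For $\PJ$, then, \eqref{eq:claim} holds exactly as printed.\footnote{No estimator can do without $n\ge4$. Suppose $n=2$, every control has $Y=0$, and the treated values of $Y$ are independent fair signs. The data have the same law whether the signs are noise around zero effects or are noiseless true effects drawn at random. The $YY$ entry of $\Lambda_K$ is $0$ in the first case and averages $1-1/K$ in the second.} For $\JK$, the extra bias arises because removing a unit leaves the other arm overrepresented.

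\paragraph{Connection with subtracting noise.}
The matching can be averaged out. If the scores of an experiment have mean $\bar X$ and sample covariance $V$ (with divisor $m-1$), their products over distinct pairs average to $\bar X\bar X^\top-V/m$. Over all matchings, $V$ averages to the sum of the two within-cell sample covariances $\widehat\Omega_{t,a}$, because residuals sum to zero in each cell. The average of $\PJ$ over matchings is therefore
\[
  \widehat\Sigma_K-\frac4n\cdot\frac1K\sum_{t=1}^K\frac{\widehat\Omega_{t,0}+\widehat\Omega_{t,1}}2,
\]
where $\widehat\Sigma_K$ is the covariance (with divisor $K$) of the estimated ATEs. This is the classical measurement-error correction \cite{fuller,cd}, and also the Total Covariance estimator of \cite{bcek} with a pooled estimate of the noise. It needs only cell-level aggregates, and it inherits \eqref{eq:pair} without homoskedasticity.

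\section{Consistency and Relationship to Proxies}\label{sec:consistency}

\subsection{Consistency from Second Moments}

Bibaut et al.\ deduce consistency from \eqref{eq:claim}, provided that a probability limit exists. Part (a) below justifies this step for the matrix estimator, and part (b) removes the proviso under mutual independence. The proof is the usual decomposition of a $U$-statistic \cite{hoeffding}. A consistency result for general regression designs, assuming bounded fourth moments, is Lemma 3 of \cite{kss}. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{proposition}\label{prop:consistency}
Let the scores be pairwise independent, with $EX_i=\tau(t_i)$ and $\tr\Cov(X_i)\le v$.
\begin{enumerate}
\item[(a)] Let $K\to\infty$ with $v$ and $\tr\Lambda_K$ bounded. If $J(X)-\Lambda_K$ converges in probability to a constant matrix, that matrix is zero.
\item[(b)] If the scores are mutually independent, then
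\[
  E\|J(X)-\Lambda_K\|_F\le2\sqrt{\frac{v\tr\Lambda_K}{L}}+v\sqrt{\frac{2}{L(m-1)}}+\frac vL .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $e_i=X_i-\tau(t_i)$ and $\bar e=L^{-1}\sum_ie_i$. Expanding \eqref{eq:J} gives
\[
  J(X)-\Lambda_K=R+R^\top+U-\bar e\bar e^\top ,
\]
where $R=L^{-1}\sum_i(\tau(t_i)-\bar\tau)e_i^\top$, and $U$ is the average of the $L(m-1)/2$ matrices $(e_ie_j^\top+e_je_i^\top)/2$ over unordered pairs $i\sim j$. Since the $e_i$ are centered and uncorrelated,
\[
  E\|R\|_F^2\le\frac{v\tr\Lambda_K}{L},
  \qquad
  E\|\bar e\bar e^\top\|_F=E[\bar e^\top\bar e]\le\frac vL .
\]
By pairwise independence, each matrix in the average $U$ has mean zero and expected squared norm at most $v^2$. Hence $EU=0$ and $E\|U\|_F^2\le v^2$, so $U$ is uniformly integrable and can have no constant limit other than zero. As the other terms vanish in probability, this proves (a).

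Under mutual independence these matrices are orthogonal in $L^2$, since two different pairs involve a centered factor that occurs only once. So $E\|U\|_F^2\le2v^2/(L(m-1))$, and (b) follows from the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\subsection{Proxy Weights}

Suppose that the independence in Assumption~\ref{asm:sampling} is mutual, that the $\Omega_{t,a}$ are uniformly bounded, and that $\Lambda_K\to\Lambda$. By part (b), $\PJ\to\Lambda$ in probability under balanced arms, even with $n$ fixed. The same holds for $\JK$ under independent assignment if the $b(t)$ are bounded.

The map $\theta_1$ is continuous at $\Lambda$ when $\Lambda_{SS}$ is invertible. The map $\theta_{2,\Psi}$ is continuous at $\Lambda$ when the smallest generalized eigenvalue is simple and its eigenvector has $\gamma_Y\ne0$. In these cases the continuous mapping theorem shows that the plug-in weights are consistent.

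In contrast, $\JK$ can give the wrong sign under balanced arms. Take $n=4$, $K$ even, and no noise. In odd experiments let $S=1$ under control and $S=2$ under treatment, and swap these values in even experiments. Let $Y=S-3$, so that $S$ fully mediates the treatment and $\theta_1(\Lambda_K)=1$. Then $\tau(t)=\pm[1,1]$ and $b(t)=[-3,3]$. The estimator is deterministic, and \eqref{eq:unit} gives
\[
  \Lambda_K=\begin{bmatrix}1&1\\1&1\end{bmatrix},
  \qquad
  \JK=\begin{bmatrix}-2&4\\4&-2\end{bmatrix}.
\]
So $\theta_1(\JK)=-2$ however many experiments are run, whereas $\PJ=\Lambda_K$. The simulations and application in \cite{bcek} use other estimators, and this example does not bear on them.

\section{Conclusion}

The bias of the Jackknifed covariance matrix can be read from the diagonal of a quadratic form. Under independent assignment it equals $-1/N$ times the average covariance of the signed outcomes, which gives the rate in \cite{bcek} without any limit theorem. Under balanced arms, the same identity gives that rate for the Jackknife over pairs, whatever the level of the outcomes.

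We have assumed that distinct units are uncorrelated given their assignments. When the same users enter several experiments, off-diagonal terms of \eqref{eq:J} also contribute. Bounding them under realistic patterns of overlap is a natural next step.

\end{document}
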